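# Cautious Calibration on Arbitrary Data: Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high-risk decisions, an overconfident probability does far more harm than an underconfident one. Cautious calibration therefore asks that each predicted probability be at most the frequency of positives among the instances that receive it. Existing guarantees need independent data, and usually a monotonic calibration map. We remove both assumptions and determine what cautiousness costs. On any sequence of $T$ labels, even an adversarial one, all predicted values but one can be kept exactly cautious at all times, with high probability. The optimal calibration error under this requirement is $\Theta(T^{2/3}\log^{1/3}T)$, polynomially more than for ordinary calibration. The comparison reverses if only the total overconfidence has to be small. Overconfidence on every subgroup in a given class, and the regret of every bounded decision-maker, can then be $\tilde O(\sqrt T)$ together, while two-sided multicalibration needs order $T^{2/3}$. With independent data, the sample size drops from order $\varepsilon^{-3}$ to $\varepsilon^{-2}$. We prove matching lower bounds, up to logarithmic factors, for the trade-offs between overconfidence and regret.

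## 1 Introduction

A classifier is calibrated if its predictions can be read as frequencies: of the instances predicted as 0.95, a share of 95% should be positive. Such predictions can be passed to a decision-maker whose costs were unknown during training. Finite data never give exact calibration, however, and the direction of the remaining error matters.

Allikivi, Järve and Kull [1] proposed *cautious calibration*, where the error should be on the safe side for every group of instances sharing a score. Their guarantee concerns one score at a time. It assumes independent data and a true probability that increases with the score. A deployed model can satisfy neither assumption, and its user relies on all groups at once. This raises two questions. Is cautiousness possible without the assumptions? Is it easier or harder than calibration?

We show that it is possible on arbitrary sequences. It is *harder* than calibration when required exactly, group by group. It is *easier* when the overconfidence only has to be small in total, even if this is required on a rich class of subgroups. Table 1 summarizes the results.

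**Table 1.** Optimal rates. Errors and regrets are summed over $T$ rounds, and tildes hide logarithmic factors.

| Setting | Two-sided error (known) | Cautious calibration (this paper) |
|---|---|---|
| Arbitrary sequence | $T^{\gamma+o(1)}$, $0.58<\gamma<0.61$ [15] | Error $\Theta(T^{2/3}\log^{1/3}T)$ if at most one group may be overconfident |
| Brier regret $\sqrt T$ | at least $T^{0.58}$ [15] | Overconfidence $\tilde\Theta(T^{1/4})$ |
| Subgroups, arbitrary sequence | $\tilde\Theta(T^{2/3})$ [3, 16] | Overconfidence plus decision regret $\tilde\Theta(\sqrt T)$ |
| Subgroups, i.i.d. data, accuracy $\varepsilon$ | $\tilde\Theta(\varepsilon^{-3})$ samples [4] | $\tilde\Theta(\varepsilon^{-2})$ samples |

We begin with a decision scenario that explains what the guarantees provide, and then review earlier work. Section 4 treats score groups and Section 5 treats subgroups. The algorithms and all proofs are in the Supplementary Material.

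## 2 Example Scenario: Risk Level Selection on a Changing Stream

In the scenario of [1], a car chooses a risk level $\xi\ge0$, such as its speed, from the predicted probability that the road is clear. The outcome $o(y,\xi)$ is $\xi$ if the road is clear ($y=1$) and $-\xi^l$ otherwise, where $l>1$. Given a prediction $v<1$, the car takes the level $\xi_v$ that is optimal for $y\sim Bernoulli(v)$. The prediction thus promises an expected outcome $V(v)\ge0$.

Now let the roads and the weather change arbitrarily. If $v$ was predicted in $n_v$ rounds, the total outcome in those rounds is
$$n_vV(v)-(\xi_v+\xi_v^l)\sum_{t:\,p_t=v}(v-y_t),$$
where $p_t$ is the prediction and $y_t$ the label of round $t$. If the last sum is not positive, the group earns at least what it was promised. This holds for all $l$ at once.

Always predicting 0 keeps every promise, but the car never moves. Cautiousness must therefore be paired with a measure of usefulness. We use three: the calibration error, the Brier regret relative to the original model, and the regret over all bounded decision problems.

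## 3 Related work

**Lower bounds on calibrated probabilities.** The method of [1] inverts tests on the labels to the left of a score. Dimitriadis et al. [6] give simultaneous bands under monotonicity, and Park et al. [18] use Clopper-Pearson intervals on histogram bins. All three need independent data.

**Sequential calibration.** Foster and Vohra [8] showed that randomized forecasts can be calibrated on every sequence, with the classical error rate $T^{2/3}$. Qiao and Valiant [19] ruled out $\sqrt T$, and Dagan et al. [5] went below the exponent $2/3$. Noarov [15] characterized the optimal exponent and placed it between 0.58008 and 0.60791. The fast methods deliberately create errors of both signs. We prove that many overconfident groups are unavoidable for them. Our lower bounds borrow two ideas from [19]: stopping once an error is large, and moving the label probability so that the error cannot be repaired.

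**Recalibration.** Hu, Tian and Yang [12] obtain calibration error $O(T^{2/3})$ with Brier regret $O(T^{1/3})$, and show that this pair is optimal. It is one corner of the curve in Theorem 3.

**Multicalibration and omniprediction.** Multicalibration [11] asks for calibration on every subgroup in a class. Its optimal rates are $T^{2/3}$ and $\varepsilon^{-3}$, up to logarithms [3, 4, 16]. One motivation for it is low regret in all decision problems [9]. That goal alone can be reached at rate $\tilde O(\sqrt T)$ [13, 17], but those results do not bound the overconfidence within each subgroup and score group. We obtain both guarantees at that rate.

**Tools.** Our subroutine is a form of defensive forecasting [21], with the two-point randomization of Foster [7] and bounds for individual tests in the spirit of [16]. We claim no novelty for it. Adaptive prediction grids have been used to obtain instance-dependent multicalibration bounds [14]. Here such a grid improves the worst-case rate.

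## 4 Cautious Calibration for Score Groups

### 4.1 Notation

There are $T$ rounds, and $T$ is known. Round $t$ proceeds as follows:

- The environment reveals features $x_t$ and a model output $z_t\in[0,1]$.
- The forecaster chooses a distribution on $[0,1]$.
- The environment chooses $y_t\in\{0,1\}$, knowing the past and this distribution.
- The prediction $p_t$ is drawn from the distribution, and $p_t,y_t$ are revealed.

Nothing is assumed about how $z_t$ relates to $y_t$. The *score group* of a value $v$ consists of the rounds with $p_t=v$. We write $u_+=\max(u,0)$.

**Definition 1.** The **deficit** of $v$ at time $t$ is $D_t(v)=\sum_{s\le t:\,p_s=v}(v-y_s)$. Its group is **violated** if $D_t(v)>0$. The number of violated groups, the total overconfidence and the calibration error are
$$\mathrm{Viol}_t=\#\{v:D_t(v)>0\},\qquad \mathrm{Over}_t=\sum_vD_t(v)_+,\qquad \mathrm{Cal}_t=\sum_v|D_t(v)|.$$
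The Brier regret is $\mathrm{Br}_t=\sum_{s\le t}[(p_s-y_s)^2-(z_s-y_s)^2]$.

*Remark.* One violated group has to be allowed. Suppose the environment flips fair coins up to and including the first positive prediction, and sends zeros afterwards. That prediction's group is then violated forever with probability $1/2$.

### 4.2 Motivation

The obvious approach is to round a good forecast to a grid of width $1/m$ and move it one step down. Each deficit then behaves like a random walk with drift about $-1/m$. A group becomes safe after roughly $m^2$ rounds. Before that, its deficit reaches order $m$ with constant probability. An environment that abandons groups at the right moments leaves order $m$ of them violated, with total overconfidence of order $m^2$.

The danger thus comes from groups that have been opened but have not yet collected a safety margin. Both of our methods limit the number of such groups.

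### 4.3 The Ladder Method and Its Optimality

The *ladder method* divides the grid into $a$ blocks. Within a block, it uses a new value only after every lower value has collected a sufficient margin. Instances that deserve a higher prediction are meanwhile sent to the lowest unfinished value, where they build up the margin quickly.

**Theorem 1.** Let $1\le a\le m$ be integers, $\delta\in(0,1)$ and $\lambda=\log(6m/\delta)$. Against every environment, with probability at least $1-\delta$, the ladder method satisfies for all $t\le T$:
$$\mathrm{Viol}_t\le a,\qquad \mathrm{Over}_t\le2\lambda ma,\qquad \mathrm{Cal}_t\le\frac{3T}m+7\lambda m^2,\qquad \mathrm{Br}_t\le\frac{8T}{m^2}+\frac{40\lambda m^2}a.$$

For example, take $m=100$, $a=1$ and $\delta=0.01$, so that $\lambda\approx11$. With probability 99%, there is never more than one violated group, and its deficit never exceeds about 2200, however large $T$ is. For $T=10^8$, the calibration error per round is below 0.04.

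For $a=1$ and fixed $\delta$, choosing $m\approx(T/\log T)^{1/3}$ gives calibration error $O(T^{2/3}\log^{1/3}T)$. Choosing $m\approx(T/\log T)^{1/4}$ gives Brier regret $O(\sqrt{T\log T})$. Both rates are optimal, including their logarithms.

**Theorem 2.** There is an absolute constant $c_0>0$ such that the following holds for all large $T$, all integers $1\le a\le T^{1/100}$ and every forecaster.

1. For some environment, with probability at least $1-1/T$, either $\mathrm{Viol}_T>a$ or $\mathrm{Cal}_T>c_0a^{-1}T^{2/3}\log^{1/3}T$.
2. For some environment, with probability at least $1-1/T$, either $\mathrm{Viol}_T>a$ or $\mathrm{Br}_T>c_0a^{-2}\sqrt{T\log T}$.

In these environments, $z_t$ is the true probability of $y_t=1$. The cost therefore remains even when the original model is perfect. The theorem also shows that any forecaster with expected calibration error $O(T^{0.65})$, such as that of [15], can be forced to violate more than $T^{1/100}$ groups.

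### 4.4 Trading Overconfidence for Regret

Allowing more violated groups reduces the regret. The resulting trade-off has three regimes.

**Theorem 3.** Fix $\beta\in(0,1)$, and consider forecasters with $\mathbb E\,\mathrm{Br}_T\le T^\beta$ against every environment. The least worst-case value of $\mathbb E\,\mathrm{Over}_T$ among them is $\Omega(T^{\varphi(\beta)})$ and $O(T^{\varphi(\beta)}\log^2T)$, where
$$\varphi(\beta)=\begin{cases}(3-\beta)/4,&\beta\le1/3,\\(3-5\beta)/2,&1/3\le\beta\le1/2,\\(1-\beta)/2,&\beta\ge1/2.\end{cases}$$

At regret $\sqrt T$, the optimal overconfidence is about $T^{1/4}$. This is far below the fluctuation of $T$ coin flips. The approach of Section 4.2 gives only about $\sqrt T$.

## 5 Cautious Calibration for Subgroups

### 5.1 Notation

The ladder protects a group partly by adding easy instances to it. Its harder members may still be overestimated. We now exclude this by examining subgroups inside every score group.

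Let $\mathcal G$ be a class of functions from features to $\{0,1\}$. We assume that it contains the constants and is closed under $g\mapsto1-g$.

**Definition 2.** The **subgroup overconfidence** and the **decision regret** are
$$\mathrm{Over}(\mathcal G)=\sum_v\sup_{g\in\mathcal G}\sum_{t:\,p_t=v}g(x_t)(v-y_t),$$
$$\mathrm{Reg}(\mathcal G)=\sup_{\theta\in[0,1]}\sum_v\sup_{g\in\mathcal G}\sum_{t:\,p_t=v}\big(g(x_t)-\mathbf 1\{v>\theta\}\big)(y_t-\theta).$$

The subgroup may differ between values, as in swap multicalibration [10].

The regret concerns a user who earns $y-\theta$ by acting, and who acts when $p>\theta$. It also covers every decision problem with outcomes in $[0,1]$. With ties between optimal actions broken suitably, the representation of Schervish [20] gives a measure $\nu$ of mass at most 2 such that
$$o(y,\xi_h)-o(y,\xi_p)=\int(\mathbf 1\{h>\theta\}-\mathbf 1\{p>\theta\})(y-\theta)\,d\nu(\theta).$$
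The outcome lost against any predictor $h$ whose sets $\{h>\theta\}$ belong to $\mathcal G$ is thus at most $2\,\mathrm{Reg}(\mathcal G)$. After rescaling, this includes Section 2 with a capped risk level.

### 5.2 The Tree Method and Its Optimality

The *tree method* partitions $[0,1]$ into dyadic intervals. For an interval $I$ of length $|I|$, it predicts $2|I|$ below the left end, clipped at 0. It halves $I$ after using it $B/|I|$ times. An interval can contribute overconfidence of only about $1/|I|$, and creating it takes about $B/|I|$ rounds. The total is therefore about $T/B$.

**Theorem 4.** Let $\mathcal G$ be finite, $1\le B\le T$ an integer and $\lambda=\log(16T|\mathcal G|/\delta)$. Against every environment, with probability at least $1-\delta$, the tree method satisfies
$$\mathrm{Over}(\mathcal G)\le\frac{10\lambda T}B,\qquad\mathrm{Reg}(\mathcal G)\le\frac{10\lambda T}B+64B\log_2(4T).$$
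Conversely, let $d\ge1$ and $\sqrt{dT}\le R\le2^{-13}T$. There is a class of size $2^{d+1}$ for which every forecaster with worst-case $\mathbb E\,\mathrm{Reg}(\mathcal G)\le R$ has worst-case $\mathbb E\,\mathrm{Over}(\mathcal G)=\Omega(dT/R)$.

The optimal product of overconfidence and regret is thus $T\log|\mathcal G|$, up to factors logarithmic in $T$. With $B\approx\sqrt{\lambda T}$, both are $\tilde O(\sqrt{T\log|\mathcal G|})$.

### 5.3 Learning from a Calibration Set

Now let the data be i.i.d. copies of $(X,Y)$, and write $c(x)=Pr(Y=1\mid X=x)$. For a randomized predictor $f$ with finitely many values, define $\mathrm{over}(f)$ and $\mathrm{reg}(f)$ as in Definition 2, replacing $\sum_{t:p_t=v}$ by the expectation over the event $f(X)=v$.

**Theorem 5.** Let $\mathcal G$ have VC dimension $d\ge1$ and satisfy the usual measurability conditions. Let $0<\varepsilon\le\rho\le1/128$. There is an absolute constant $C$ such that from
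$$n\ge C\,\frac{(d\log n+\log(1/\delta))\log^2n}{\varepsilon\rho}$$
samples, $n\ge4$, one can learn an $f$ with $\mathrm{over}(f)\le\varepsilon$ and $\mathrm{reg}(f)\le\rho$, with probability at least $1-\delta$. If the sets $\{x:c(x)<v\}$ belong to $\mathcal G$, then on the same event
$$\mathbb E\,(f(X)-c(X))_+\le\varepsilon,\qquad Pr\big(f(X)>c(X)\big)\le\varepsilon/\rho.$$
Conversely, for some class of VC dimension at most $2d+1$, achieving $\mathrm{over}(f)\le\varepsilon$ and $\mathrm{reg}(f)\le\rho$ with probability 0.9 on every distribution requires $\Omega(d/(\varepsilon\rho))$ samples.

For $\varepsilon=\rho$, this is $\tilde O(d/\varepsilon^2)$, the order needed just to select the best classifier in $\mathcal G$. Two-sided multicalibration needs $\tilde\Omega(\varepsilon^{-3})$ samples, even for randomized predictors and classes of polylogarithmic size [4].

The second display is a guarantee about individual instances. It bounds the violation percentage of [1] within one learned predictor. It applies, for example, when $c$ is an unknown monotonic function of an unknown linear score on $\mathbb R^k$. Then $\mathcal G$ is the class of halfspaces, and the features may have any distribution.

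### 5.4 Practical Calculation

Each round requires one bisection search with $O(\log T)$ steps. A step takes $O(1)$ arithmetic operations for the ladder and $O(|\mathcal G|+\log T)$ for the tree. Theorem 5 uses a finite cover of $\mathcal G$, so its running time is exponential in $d$.

## 6 Discussion and Conclusion

Cautiousness towards the groups that share a prediction needs neither independence nor monotonicity. Its cost depends on what is demanded. Exact cautiousness for all but one group restores the classical exponent $2/3$, with a necessary factor $\log^{1/3}T$. Small total overconfidence costs almost nothing beyond learning to make good decisions, even on rich classes of subgroups. In this sense, the extra cost of multicalibration comes from controlling both signs of the error.

Our predictors are randomized, our sequential lower bounds use adaptive environments, and we have run no experiments. Logarithmic gaps remain in Theorems 3–5. We also do not know the optimal calibration error when polynomially many groups may be violated. That question connects Theorem 2 with the exponent of [15].

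---

# Supplementary Material

## A ALGORITHMS

Both methods draw an auxiliary forecast $q_t$ and convert it into $p_t$. The conversion rule is fixed before $q_t$ is drawn.

**Algorithm 1 (auxiliary forecast).** There are $N$ *tests* $f_{i,t}:[0,1]\to[-\frac12,\frac12]$, determined by the past and $(x_t,z_t)$. Their weights start at $E_{i,0}=1$. In round $t$:

1. Let $F(q)=\sum_iE_{i,t-1}f_{i,t}(q)$.
2. If $F(0)\le0$, set $q_t=0$. Otherwise, if $F(1)\ge0$, set $q_t=1$.
3. In the remaining case, use bisection to find neighbours $b<b'$ in $\{0,\frac1T,\dots,1\}$ with $F(b)>0\ge F(b')$. Draw $q_t\in\{b,b'\}$ so that $\mathbb EF(q_t)=0$.
4. After seeing $y_t$, set $E_{i,t}=E_{i,t-1}\big(1+f_{i,t}(q_t)(y_t-q_t)\big)$.

**Algorithm 2 (ladder).** Divide $\{1,\dots,m-1\}$ into at most $a$ blocks, each of at most $\lceil m/a\rceil$ consecutive indices. The *margin* of $j$ is $A_j=\sum_{s:\,p_s=j/m}(q_s-p_s)$, summed over past rounds. Call $j$ *secured* if $A_j\ge4\lambda m$.

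1. For $q\in[0,1]$, let $j(q)=(\lfloor mq\rfloor-1)_+$.
2. If $j(q)\ge1$ and its block contains an unsecured index $j\le j(q)$, let $p(q)=j/m$ for the smallest such $j$. Otherwise let $p(q)=j(q)/m$.
3. Draw $q_t$ by Algorithm 1, using the tests $\pm\frac1{2m}\mathbf 1\{p(q)=j/m\}$ for $0\le j<m$ and the test $(z_t-p(q))/4$. Predict $p_t=p(q_t)$.

**Algorithm 3 (tree).** Start with the partition $\{[0,1]\}$. Intervals are half-open, except that the last contains 1. Write $I^-,I^+$ for the ends of $I$, and $v(I)=(I^--2|I|)_+$.

1. Let $I(q)$ be the current interval containing $q$.
2. Draw $q_t$ by Algorithm 1, using the tests $\pm\frac{|I|}2g(x_t)\mathbf 1\{I(q)=I\}$ for all $g\in\mathcal G$ and all dyadic $I$ with $|I|\ge B/(2T)$.
3. Set $I_t=I(q_t)$ and predict $v(I_t)$. If $I_t$ has now been used $B/|I_t|$ times, replace it by its two halves.

## B THEOREMS & PROOFS

We use Ville's inequality: a nonnegative supermartingale starting at $u_0$ ever reaches $u$ with probability at most $u_0/u$. For a set $W$, we write $D_t(W)=\sum_{v\in W}D_t(v)$.

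### B.1 The auxiliary forecast

We first show that no test gains much against the auxiliary forecast.

**Proposition 1.** For every $\lambda>0$, with probability at least $1-2Ne^{-\lambda}$, for all $i$ and all $t\le T$,
$$\sum_{s\le t}f_{i,s}(q_s)(y_s-q_s)\le\lambda+\sum_{s\le t}f_{i,s}(q_s)^2.$$

*Proof.* Let $\Phi_t=\sum_iE_{i,t}$, so that $\Phi_t-\Phi_{t-1}=F(q_t)(y_t-q_t)$. In step 2 this is at most 0. In step 3, for either label, its expectation is
$$\mathbb E[F(q_t)(b-q_t)]\le|F(b')|/T\le\Phi_{t-1}/(2T).$$
Thus $\Phi_t(1+\frac1{2T})^{-t}$ is a nonnegative supermartingale starting at $N$. Since $(1+\frac1{2T})^T<2$, Ville's inequality gives $E_{i,t}\le\Phi_t\le e^\lambda$ for all $i,t$ with the stated probability. Take logarithms and use $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$. ∎

### B.2 Proof of Theorem 1

There are $2m+1\le3m$ tests, so Proposition 1 holds with probability at least $1-\delta$. Fix $t$, and let $n_j$ be the number of uses of $j/m$ so far. Then
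$$\Big|\sum_{s\le t:\,p_s=j/m}(y_s-q_s)\Big|\le2\lambda m+\frac{n_j}{2m}.\tag{1}$$

**Cautiousness.** The value 0 is never violated. Each use of an index $j\ge1$ adds at least $1/m$ to $A_j$, so $n_j/m\le A_j$. By (1),
$$D_t(j/m)\le-A_j+2\lambda m+\frac{n_j}{2m}\le2\lambda m-\frac{A_j}2.$$
Hence no secured index is violated, and no deficit exceeds $2\lambda m$.

Margins never decrease. An unsecured index is used only when all smaller indices of its block are secured. Each block therefore has at most one index that is both used and unsecured. This proves the bounds on $\mathrm{Viol}_t$ and $\mathrm{Over}_t$.

**Calibration error.** A round with $p_s=j(q_s)/m$ has $0\le q_s-p_s<2/m$. Every other round uses an unsecured index. Over those other rounds, the sum of $q_s-p_s$ is at most $m(4\lambda m+1)\le5\lambda m^2$. Summing (1) over $j$ gives
$$\mathrm{Cal}_t\le\sum_jA_j+2\lambda m^2+\frac T{2m}\le\frac{3T}m+7\lambda m^2.$$

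**Brier regret.** We always have $q_s-p_s\le(\lceil m/a\rceil+1)/m\le3/a$. Hence $\sum(q_s-p_s)^2\le4T/m^2+15\lambda m^2/a$. The last test gives
$$2\sum(z_s-p_s)(y_s-q_s)\le8\lambda+\tfrac12\sum(z_s-p_s)^2\le8\lambda+\sum(z_s-q_s)^2+\sum(p_s-q_s)^2.$$
Combine this with the identity
$$(p-y)^2-(z-y)^2=(p-q)^2-(z-q)^2+2(z-p)(y-q).$$
We get $\mathrm{Br}_t\le8\lambda+2\sum(p_s-q_s)^2$, which proves the last bound. ∎

### B.3 Proof of Theorem 2

The environment works through $a+1$ regions, from high probabilities to low. Inside a region it moves upwards through many narrow windows, until chance creates a large deficit. Moving upwards limits how long the forecaster can avoid the windows. Moving down to the next region preserves the deficit.

**Parameters.** Let $L=\log T$, $\Delta=\frac1{4(a+1)}$, $M=\lceil T^{1/10}\rceil$, $\kappa=10^{-3}$ and $\varepsilon_0=\kappa/32$. The two parts use the following choices.

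| | half-width $w$ | budget $K$ | cost at time $t$ |
|---|---|---|---|
| Part 1 | $(L/T)^{1/3}$ | $\varepsilon_0\Delta T^{2/3}L^{1/3}$ | $\mathrm{Cal}_t$ |
| Part 2 | $\Delta^{1/2}(L/T)^{1/4}$ | $\varepsilon_0\Delta^2(TL)^{1/2}$ | $\sum_{s\le t}(p_s-z_s)^2$ |

Put $n_0=\lceil\kappa L/w^2\rceil$. For large $T$ we have $1/w\ge T^{1/5}$, $M/\Delta=O(T^{0.11})$ and $Mn_0\le\Delta T$.

The environment draws $y_t\sim Bernoulli(z_t)$. It *halts* as soon as $\mathrm{Viol}_t>a$ or the cost exceeds $K$. It then fills the remaining rounds as follows.

- If $\mathrm{Viol}_t>a$, it sends $z=y=0$. No deficit decreases, so $\mathrm{Viol}_T>a$.
- Otherwise, in part 1, the positive deficits or the negative deficits have absolute sum above $K/2$. Sending zeros or ones, respectively, gives $\mathrm{Cal}_T>K/2$.
- Otherwise, in part 2, it sends zeros. By Hoeffding's lemma, the products of the factors $\exp\big(2(p_s-z_s)(y_s-z_s)-\frac12(p_s-z_s)^2\big)$ form a supermartingale. Outside an event of probability $T^{-8}$, this gives $\mathrm{Br}_T\ge\frac12\sum(p_s-z_s)^2-8L>K/4$.

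It therefore suffices to show that the environment halts by time $T$ with high probability.

**A drift bound.** Let a set $S$ and a number $\gamma>0$ be determined at a stopping time. Let $N$ count the later predictions in $S$. By Hoeffding's lemma and Ville's inequality, outside an event of probability $2T^{-8}$, the sum of $y_s-z_s$ over those rounds stays within $\gamma N/2+2L/\gamma$ of zero at all times. This implies:

> (D) While $z_s\le\inf S-\gamma$, the value $D(S)$ has increased by at least $\gamma N/2-2L/\gamma$. While $z_s\ge\sup S+\gamma$, it has decreased by at least that amount.

We use (D) only $O(aM)$ times, and assume that it holds in each case.

**Stages.** For $k=0,\dots,a$, let
$$J_k=\big[\tfrac34-(2k+1)\Delta,\ \tfrac34-2k\Delta\big).$$
These regions lie in $[\frac14,\frac34]$ and are separated by gaps of length $\Delta$. Stage $k$ uses $z_t\in J_k$. It ends as soon as some $v_k\in J_k$ has $D(v_k)\ge M$.

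By (D), this deficit stays above $M-2L/\Delta>0$ in all later stages. So the environment halts at the latest when stage $a$ ends. It remains to construct a stage and show that, unless the environment halts, it ends within $2\Delta T+1$ rounds. All stages then take at most $T/2+a+1<T$ rounds.

**Choosing windows.** At the start of stage $k$,
$$\sum_{v\in J_k}|D(v)|\le\varepsilon_0\Delta L/w^2.\tag{2}$$
In part 1, the right side equals $K$. In part 2, each earlier prediction in $J_k$ cost at least $\Delta^2$. There were thus at most $K/\Delta^2$ of them, and this number equals the right side.

Divide $J_k$ into $4M$ equal pieces and keep every second piece. At least $M$ of the kept pieces each carry at most a $1/M$ share of the bound (2). Each piece contains at least $\Delta/(16Mw)$ disjoint half-open intervals of length $2w$. We can therefore choose windows $W_i=[r_i-w,r_i+w)$, with $r_1<\dots<r_M$, that are at least $\Delta/(4M)$ apart and satisfy
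$$\sum_{v\in W_i}|D(v)|\le16\varepsilon_0L/w=\frac{\kappa L}{2w}.$$

**Attempts.** The stage consists of attempts $i=1,\dots,M$. Attempt $i$ uses $z_t=r_i$ until $n_0$ of its predictions have fallen in $W_i$.

For the analysis, draw in advance an independent list $\omega_1,\dots,\omega_{n_0}$ of $Bernoulli(r_i)$ labels for each attempt. Use it in the rounds of that attempt with $p_t\in W_i$. This does not change the law of the game, because each label is conditionally independent of the current prediction.

Call the list *lucky* if $\sum_j(r_i-\omega_j)\ge2wn_0$. For large $T$, at least $\sqrt{n_0}$ possible label counts have a frequency in $[r_i-3w,r_i-2w]$. The Kullback-Leibler divergence of such a frequency from $r_i$ is at most $(3w)^2/(3/16)=48w^2$. By Stirling's formula, each of these counts has probability $\Omega(n_0^{-1/2}e^{-48w^2n_0})$.

A list is thus lucky with probability $\Omega(T^{-48\kappa})$, which is at least $T^{-1/20}$ for large $T$. Some list of the stage is lucky, except with probability $\exp(-T^{1/20})$. We assume this for every stage. If the attempts ever run out, the environment continues arbitrarily.

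Suppose a lucky attempt $i$ is completed. By (D), the earlier attempts lowered $D(W_i)$ by at most $8ML/\Delta$. Attempt $i$ raised it by at least $2wn_0-wn_0\ge\kappa L/w$. Hence
$$D(W_i)\ge\frac{\kappa L}{2w}-\frac{8ML}\Delta>aM.$$
Either more than $a$ groups are violated, or some deficit in $W_i$ exceeds $M$. So the stage ends, or the environment halts, no later than in this attempt.

**Duration.** Fix a time $t$ at which the stage is still running and the environment has not halted. At most $Mn_0\le\Delta T$ predictions of the stage fell in the current window. Let $N$ be the number that fell outside it. We need $N\le\Delta T$.

In part 2, each such prediction costs at least $w^2$. Hence $N\le K/w^2=\varepsilon_0\Delta T$.

In part 1, let $t_0$ be the start of the stage. Let $t_i$ be the end of attempt $i$, or $t$ if that attempt has not ended by then. Put $U_i=[r_i+w,1]$ and $S_i=[0,r_i-w)$. By (D),
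$$\frac{wN}2-\frac{4ML}w\le\sum_{i=1}^M\Big[(D_{t_i}-D_{t_{i-1}})(U_i)-(D_{t_i}-D_{t_{i-1}})(S_i)\Big].\tag{3}$$
The centres increase. So for each $v$ there are indices $i'\le i''$ in $\{0,\dots,M\}$ such that $v\in U_i$ exactly for $i\le i'$, and $v\in S_i$ exactly for $i>i''$. The contribution of $v$ to (3) telescopes to
$$D_{t_{i'}}(v)+D_{t_{i''}}(v)-D_{t_0}(v)-D_t(v).$$
For $v\notin J_k$ we have $i'=i''\in\{0,M\}$, so this is at most $|D_{t_0}(v)|+|D_t(v)|$. Inside $J_k$, the positive deficits sum to at most $aM$ at each of the $M+1$ times $t_i$. The right side of (3) is therefore at most $2K+2(M+1)aM$.

Both $(M+1)aM$ and $ML/w$ are $o(K)$. Thus $N\le6K/w=6\varepsilon_0\Delta T$, as required. For large $T$, all excluded events together have probability below $1/T$. ∎

### B.4 Proof of Theorem 3

The remaining sequential lower bounds share a building block. A *probe* has a centre $r\in[\frac14,\frac34]$, a set $W\subseteq[r-w,1]$ and a size $n_0\ge1$. It sends $z_t=r$ and $Bernoulli(r)$ labels until $n_0$ predictions have fallen in $W$, or until its time limit is reached.

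As above, the labels for predictions in $W$ come from a list drawn in advance. Let $S_j=\sum_{i\le j}(r-\omega_i)$ and $\mathcal A=\{S_{n_0}\ge0\}$. Let $G$ be the change in $D(W)$ during the probe.

**Proposition 2.** Run $s$ probes, each with time limit $\lfloor T/s\rfloor$ and size $n_0\le\min\{(32w)^{-2},T/(4s)\}$. Suppose that the expected total number of their predictions outside the current set $W$ is at most $T/256$. Then
$$\sum_{i=1}^s\mathbb E[\mathbf 1_{\mathcal A_i}G_i]\ge s\sqrt{n_0}/32.$$

*Proof.* Consider one probe, and let $\sigma^2=r(1-r)\ge3/16$. We have
$$\mathbb ES_{n_0}^4=3n_0^2\sigma^4+n_0\sigma^2(1-6\sigma^2)\le3n_0^2\sigma^4.$$
Hölder's inequality gives $\mathbb E|S_{n_0}|\ge(\mathbb ES_{n_0}^2)^{3/2}(\mathbb ES_{n_0}^4)^{-1/2}\ge\sqrt{n_0}/4$. Hence $\mathbb E[\mathbf 1_{\mathcal A}S_{n_0}]\ge\sqrt{n_0}/8$.

Let $N$ be the number of list entries used, and $\pi=Pr(N<n_0)$. Given all other randomness, $N$ is a stopping time for the list. So $\mathbb E(S_{n_0}-S_N)^2\le n_0\pi/4$. Since $G\ge S_N-wn_0$,
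$$\mathbb E[\mathbf 1_{\mathcal A}G]\ge\sqrt{n_0}\Big(\frac18-\frac{\sqrt\pi}2-\frac1{32}\Big).$$
If $N<n_0$, at least $\lfloor T/s\rfloor-n_0\ge T/(4s)$ predictions fell outside $W$. The average of $\pi$ over the probes is thus at most $1/64$. The average of $\sqrt\pi$ is then at most $1/8$, and summing proves the claim. ∎

**Lower bound.** Let $R=T^\beta$ and $w=16\sqrt{R/T}$, and take an integer $1\le s\le1/(8w)$. Divide $[\frac14,\frac34)$ into $s$ equal regions, numbered from the top. The lower half of each contains at least $1/(16sw)$ disjoint half-open windows of length $2w$.

Choose one of these windows $W_i$ uniformly and independently in each region. Probe $W_1,\dots,W_s$ in order, at their centres, with
$$n_0=\big\lfloor\min\{(32w)^{-2},T/(4s)\}\big\rfloor.$$
Then send $z=y=0$.

Here $\mathbb E\,\mathrm{Br}_T=\mathbb E\sum(p_t-z_t)^2\le R$. A prediction outside the current window costs at least $w^2$, and $R/w^2=T/256$. So Proposition 2 applies. The windows are disjoint, which gives $\mathrm{Over}_T\ge\sum_i\mathbf 1_{\mathcal A_i}D_T(W_i)$. We split $D_T(W_i)$ into its changes before, during and after probe $i$.

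After the probe, $z_t\le\inf W_i$. These changes have nonnegative mean, also given $\mathcal A_i$.

Before the probe, a prediction in the lower half of region $i$ has $z_t-p_t\ge1/(4s)$. Its expected contribution $p_t-z_t$ therefore lies in $[-4s(z_t-p_t)^2,0]$. The pair $(W_i,\mathcal A_i)$ is independent of those rounds, and any given value belongs to $W_i$ with probability at most $16sw$. The earlier rounds thus contribute at least $-64s^2wR$ in total, and nothing if $s=1$. We conclude that
$$\mathbb E\,\mathrm{Over}_T\ge\frac{s\sqrt{n_0}}{32}-64s^2wR\cdot\mathbf 1\{s>1\}.$$

It remains to choose $s$.

- For $\beta\ge1/2$, take $s=1$. The bound is $\Omega(1/w)=\Omega(T^{(1-\beta)/2})$.
- For $1/3\le\beta<1/2$, take $s=\lfloor2^{-26}T/R^2\rfloor$. Since $T\le R^3$, we have $s\le1/(8w)$ and $n_0=\lfloor(32w)^{-2}\rfloor$. The first term is at least $2^{-11}s/w$, and the second is at most $2^{-12}s/w$. The bound is $\Omega(T^{(3-5\beta)/2})$.
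- For $\beta<1/3$, take $s=\lfloor1/(8w)\rfloor$. For large $T$, $n_0=\lfloor T/(4s)\rfloor$. The first term has order $\sqrt{sT}\asymp T^{(3-\beta)/4}$. The second is $O(T^{(1+\beta)/2})$, which is of smaller order.

**Upper bound.** Take $m=\lceil6\sqrt{T/R}\rceil$ and $\delta=T^{-2}$, so that the failure event adds at most $1/T$ to either expectation.

For $\beta>1/3$, use Theorem 1 with $a=\lceil80\lambda m^2/R\rceil$, which is at most $m$ for large $T$. Then $\mathbb E\,\mathrm{Br}_T\le R$ and $\mathbb E\,\mathrm{Over}_T=O(\lambda^2m^3/R+\lambda m)$, as claimed.

For $\beta\le1/3$, ordinary rounding suffices. Use $p(q)=\lfloor mq\rfloor/m$ with the Brier test and the tests $-\eta\mathbf 1\{p(q)=j/m\}$, where $\eta=\sqrt{m/T}$. Proposition 1 gives $D_T(j/m)\le\lambda/\eta+\eta n_j$, and hence $\mathrm{Over}_T=O(\lambda\sqrt{mT})$. The calculation in B.2 gives $\mathrm{Br}_T\le8\lambda+2T/m^2\le R/2$ for large $T$. ∎

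### B.5 Proof of Theorem 4

An interval is split only after $B/|I|\le T$ uses. Every created interval thus has length at least $B/(2T)$. There are fewer than $4T$ dyadic intervals of such lengths, on at most $\log_2(4T)$ levels.

Splitting $I$ adds $4/|I|$ to the sum of inverse lengths of the created intervals. Each round uses only one interval, so
$$\sum_{I\text{ created}}\frac1{|I|}\le1+\frac{4T}B\le\frac{5T}B.\tag{4}$$

The next proposition serves both the sequential and the i.i.d. case. Let $\mu$ be a finite measure on triples $(x,y,I)$, where $I$ is a created interval. Write $\int_I$ for the integral over the triples with interval $I$, and $\mu(I)$ for their mass. Define $\mathrm{Over}_\mu$ and $\mathrm{Reg}_\mu$ as in Definition 2, with prediction $v(I)$ and with integrals in place of sums over rounds.

**Proposition 3.** Suppose that for all $I$ and all $g\in\mathcal G$,
$$\mu(I)\le\frac{4B}{|I|},\qquad\int_Ig\,(I^--|I|-y)\le\frac\Lambda{|I|},\qquad\int_Ig\,(y-I^+-|I|)\le\frac\Lambda{|I|}.\tag{5}$$
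Then $\mathrm{Over}_\mu\le5\Lambda T/B$ and $\mathrm{Reg}_\mu\le5\Lambda T/B+64B\log_2(4T)$.

*Proof.* Choosing $g$ separately for each interval can only increase both quantities. By (5), $\int_Ig\,(v(I)-y)\le\Lambda/|I|$, and this is trivial if $v(I)=0$. Together with (4), this bounds $\mathrm{Over}_\mu$.

Fix $\theta$. If $v(I)>\theta$, the regret on $I$ is
$$\int_I(1-g)(\theta-y)\le\int_I(1-g)(v(I)-y)\le\Lambda/|I|.$$
If $v(I)\le\theta$, it is
$$\int_Ig\,(y-\theta)\le\Lambda/|I|+\mu(I)(I^++|I|-\theta)_+.$$
The last term is nonzero only if $I^--2|I|\le\theta<I^++|I|$. It is then at most $16B$, and this happens for at most four intervals on each level. Summing and using (4) finishes the proof. ∎

**Upper bound.** The tree uses at most $8T|\mathcal G|$ tests. By Proposition 1, with probability at least $1-\delta$, for all $I$ and $g$,
$$\Big|\sum_{t:\,I_t=I}g(x_t)(y_t-q_t)\Big|\le\frac{2\lambda}{|I|}+\frac{|I|}2\sum_{t:\,I_t=I}g(x_t).\tag{6}$$
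Since $q_t\in I_t$, the counting measure of the rounds satisfies (5) with $\Lambda=2\lambda$. Proposition 3 gives the claim.

**Lower bound.** Let the features be $\{0,\dots,d\}$, and let $\mathcal G$ contain all subsets. Put $w=256R/T$, $\theta=\frac12-w$ and $n_0=\lfloor(32w)^{-2}\rfloor$. The assumptions give $1\le n_0\le T/(4d)$.

For $i=1,\dots,d$, run a probe with feature $i$, centre $\frac12$ and $W=(\theta,1]$. Then send $x=y=0$.

Against $g=\mathbf 1\{x\ne0\}$, each probe prediction outside $W$ has expected regret $w$ at threshold $\theta$. No other round has negative regret. The expected number of these predictions is thus at most $R/w=T/256$.

For the values in $W$, choose the subgroup $\{i:\mathcal A_i\text{ occurs}\}$, and for the other values choose the empty subgroup. This gives $\mathrm{Over}(\mathcal G)\ge\sum_i\mathbf 1_{\mathcal A_i}G_i$. By Proposition 2, its expectation is at least $d\sqrt{n_0}/32=\Omega(dT/R)$. ∎

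### B.6 Proof of Theorem 5

**The predictor.** Let $T=\lfloor n/2\rfloor$ and $\lambda=C_0(d\log T+\log(1/\delta))$, where $C_0$ is a large absolute constant. Put $B=\lfloor\rho T/(128\log_2(4T))\rfloor$. The sample size condition gives $2\lambda\le B\le T$.

Keep one member of $\mathcal G$ for each pattern on the first $T$ feature vectors. By Sauer's lemma, the resulting class $\mathcal G'$ has at most $(T+1)^d$ members.

We use the $\varepsilon$-net theorem [2]. If a family of sets has at most $\Pi$ patterns on any $2T$ points, then with probability $1-\delta/2$, every member that misses $T$ i.i.d. points has mass $O(\log(4\Pi/\delta)/T)$. Apply it to the sets $\{g\ne g'\}$, for which $\Pi\le(2T+1)^{2d}$. Every $g\in\mathcal G$ then has a $g'\in\mathcal G'$ with $Pr(g\ne g')=O(\lambda/T)$.

Run the tree method with the tests of $\mathcal G'$ on the next $T$ samples. The predictor $f$ chooses a round uniformly at random and applies that round's rule to its input.

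Let $\mu$ be the sum over $t$ of the conditional laws of $(x_t,y_t,I_t)$ given the past. Then $\mu/T$ is the law of a new triple $(X,Y,I)$ under $f$. Hence $\mathrm{over}(f)=\mathrm{Over}_\mu/T$ and $\mathrm{reg}(f)=\mathrm{Reg}_\mu/T$.

**Verifying (5).** Let $\zeta_t\in[-1,1]$ be adapted, and let $\mathbb E_{t-1}$ denote expectation given the past. The inequality $e^{-u}\le1-u+u^2$ for $|u|\le1$ and Markov's inequality give, with probability at least $1-e^{-\lambda}$,
$$\sum_t\mathbb E_{t-1}\zeta_t\le\sum_t\zeta_t+\sum_t\mathbb E_{t-1}\zeta_t^2+\lambda.\tag{7}$$
For $\zeta_t=\frac12\mathbf 1\{I_t=I\}$, this gives $\mu(I)\le2B/|I|+4\lambda\le4B/|I|$.

Next, for $g\in\mathcal G'$, take
$$\zeta_t=\tfrac{|I|}5\,\mathbf 1\{I_t=I\}\,g(x_t)\big(I^--\tfrac{|I|}2-y_t\big).$$
By (6), $\sum\zeta_t\le2\lambda/5$. The last factor has absolute value at most $3/2$, so $\sum\mathbb E_{t-1}\zeta_t^2\le\frac{|I|^2}{10}\int_Ig$. Now (7) gives the second inequality of (5) with $\Lambda=7\lambda$. Replacing the last factor by $y_t-I^+-|I|/2$ gives the third.

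For large $C_0$, inequality (6) and all these uses of (7) hold together with probability at least $1-\delta/2$. Replacing $g\in\mathcal G$ by its representative changes each integral in (5) by at most $2T\,Pr(g\ne g')=O(\lambda)$. Thus (5) holds on all of $\mathcal G$ with $\Lambda=O(\lambda)$.

For large $C$, we have $5\Lambda/B\le\varepsilon/2$. Proposition 3 then gives $\mathrm{over}(f)\le\varepsilon/2$ and $\mathrm{reg}(f)\le\varepsilon/2+\rho/2\le\rho$.

**Individual instances.** Choosing the subgroup $\{c<v\}$ for each value $v$ shows that $\mathbb E(f(X)-c(X))_+\le\mathrm{over}(f)$.

Let $g_I=\mathbf 1\{c<v(I)\}$. It vanishes if $v(I)=0$. Otherwise, (5) gives
$$0\le\int_Ig_I\,(v(I)-y)\le\frac\Lambda{|I|}-|I|\int_Ig_I.$$
Using $1/|I|\le2T/B$ and (4), we obtain, for large $C$,
$$Pr\big(f(X)>c(X)\big)=\frac1T\sum_I\int_Ig_I\le\frac\Lambda T\sum_I\frac1{|I|^2}\le\frac{10\Lambda T}{B^2}\le\frac\varepsilon\rho.$$

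**Lower bound.** Replacing $\rho$ by $4\rho$ only makes the task easier, so assume $4\varepsilon\le\rho\le1/32$. Let $X$ be uniform on $d$ blocks of $k=\lfloor\rho/\varepsilon\rfloor\ge4$ points. Let $\mathcal G$ consist of the sets with at most $d$ points and their complements. No set of $2d+2$ points can be split evenly by this class, so its VC dimension is at most $2d+1$.

Choose one *bad* point uniformly and independently in each block. Set $c=\frac12-8\rho$ on the bad points and $c=\frac12$ elsewhere. Let $\theta=\frac12-4\rho$, and let $u(x)$ be the probability that the learned predictor outputs a value above $\theta$ at $x$. Write $\bar u$ for the average of $u$ over all points, and $\bar u_{\rm bad}$ for its average over the bad points.

Comparing with the rule that acts exactly on the good points gives $\mathrm{reg}(f)\ge4\rho(1-1/k-\bar u)$. Taking the bad points as a subgroup gives $\mathrm{over}(f)\ge4\rho\,\bar u_{\rm bad}/k$. Success therefore implies $\bar u\ge1/2$ and $\bar u_{\rm bad}\le1/4$. A learner that succeeds with probability 0.9 has
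$$\mathbb E\bar u-\mathbb E\bar u_{\rm bad}\ge0.45-0.35=0.1.$$

Moving one bad point within its block changes the law of the sample by a Kullback-Leibler divergence of $O(n\rho^2/(dk))$. By Pinsker's inequality, $\mathbb Eu(x)$ and $\mathbb E[u(x)\mid x\text{ is bad}]$ differ by $O(\sqrt{n\rho^2/(dk)})$. Averaging over $x$ gives the same bound for $\mathbb E\bar u-\mathbb E\bar u_{\rm bad}$. Hence $n=\Omega(dk/\rho^2)=\Omega(d/(\varepsilon\rho))$. ∎
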